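# Improving on the kernel rate for the conditional hazard function under an unknown doubling design: the role of the Radon–Nikodym property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional hazard function, or the conditional distribution function, given a covariate in a separable Banach space. The model is Lipschitz in the covariate, whose law (the design) is atomless and pointwise doubling. We call an estimator design-adaptive if, without knowing the design, it has an error of smaller order than the kernel rate at every fixed model whenever knowing the design makes this possible. We prove that such an estimator exists if and only if the space has the Radon–Nikodym property. In that case, which includes $L^p$ for $1<p<\infty$, a local linear fit along data-selected directions succeeds. In every other space, including $L^1[0,1]$ and $C[0,1]$, all estimators fail, even with any prescribed number of unlabelled curves.

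**Key words:** Local linear estimation, conditional hazard function, functional variable, design adaptation, Radon–Nikodym property.

**AMS 2020 Mathematics Subject Classification:** 62G05, 62G20, 62R10, 46B22.

**Résumé.** La covariable appartient à un espace de Banach séparable, sa loi est sans atome et ponctuellement doublante, et le hasard conditionnel en dépend de façon lipschitzienne. Nous montrons qu'un même estimateur peut améliorer la vitesse du noyau, à modèle fixé, chaque fois que la connaissance de cette loi le permet, si et seulement si l'espace possède la propriété de Radon–Nikodym.

## 1. Introduction

Lifetimes are often recorded together with a curve. Nonparametric methods for such data begin with the choice of a distance between curves (Ferraty and Vieu (2006)). In the usual theory this choice affects the rate of convergence through the small ball probabilities.

For a real covariate, Fan (1992) recommended local linear smoothing because it adapts to the design. Functional versions were developed in Hilbert spaces, for differentiable regression functionals, by Berlinet et al. (2011), Ferraty and Nagy (2022) and Jirak et al. (2025). Barrientos-Marin et al. (2010) proposed a version for general semi-metric spaces, which fits a line in one real *locating function*.

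Kernel estimators of the conditional hazard function were studied by Ferraty et al. (2008) and Quintela-del-Río (2008), and a local linear one by Massim and Mechab (2016). Merouan et al. (2018) expanded the quadratic error of the latter and concluded that it improves on the kernel rate. Their hypotheses tie the locating function to the model and to the law of the covariate, both of which are unknown. This raises our question: *can the improvement be obtained from the data alone?*

We answer it for models that are Lipschitz in the covariate and for atomless, pointwise doubling designs in a separable Banach space. One estimator obtains every available improvement on the kernel rate if and only if the space has the Radon–Nikodym property (RNP). Thus the $L^2$ distance allows design adaptation, while the $L^1$ and uniform distances do not. Improvement means an error of smaller order at a new random curve, for each fixed model. It is not a uniform statement over the Lipschitz class.

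The closest statistical results are the following. For regression, Kpotufe (2011) and Kpotufe and Garg (2013) attain the kernel rate in doubling metric spaces without knowing the design, and the first paper gives a matching minimax bound under a homogeneity condition. At that rate the ambient space plays no role. Brown et al. (1997) showed in classical models that a minimax rate may be beaten at every fixed parameter, and Antos et al. (2000) gave limits to such gains. Göpfert et al. (2019) discuss the difference between knowing a design and sampling from it. Liu (2026) obtains rates faster than the small ball rate for known Gaussian designs, which are not doubling. We know of no published result linking design adaptation to the RNP.

Section 2 describes the model, the estimator and the assumptions. Section 3 states the results and gives examples. Section 4 contains the proofs, and Section 5 concludes.

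## 2. Model, Notation and Assumptions

### 2.1. Model and estimator

Let $\mathcal F$ be a separable real Banach space. A semi-norm is covered by passing to the completed quotient. We observe independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal F\times[0,\infty)$. The *design* $\mu$ is the law of $X$, its support is $S$, and $\phi_x(r)=\mu(B(x,r))$, balls being closed. We write $F^x$, $f^x$ and $h^x=f^x/(1-F^x)$ for the conditional distribution, density and hazard functions.

Fix $y>0$. We treat two targets $\theta$ together. Each has an exponent $\kappa$, an auxiliary function $g$ and pseudo-responses $Z(r)$, $0<r\le1$:

| $\theta(x)$ | $\kappa$ | $g(x)$ | $Z(r)$ |
|---|---|---|---|
| $h^x(y)$ | $1/2$ | $f^x(y)$ | $\mathbf 1\{\lvert Y-y\rvert\le y\sqrt r\}/(2y\sqrt r)$ |
| $F^x(y)$ | $0$ | $F^x(y)$ | $\mathbf 1\{Y\le y\}$ |

The kernel hazard estimator has bias of order $h_K+h_H^2$ and variance of order $1/(nh_H\phi_x(h_K))$. No bandwidth $h_H$ is needed for $F^x(y)$. Balancing these terms gives the *kernel rate*

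$$r_n(x)=\inf\{r>0:\ nr^{2+\kappa}\phi_x(r)\ge1\}.\tag{1}$$

The infimum is attained. The function $r_n$ is positive and 1-Lipschitz, because $B(x,r)\subset B(x',r+\|x-x'\|)$, and it decreases to $0$ on $S$. Also $r_{4n}\le r_n\le2r_{4n}$. We may therefore describe our estimator for $2n$ observations: a training sample $(X_i,Y_i)_{i\le n}$ and a validation sample $(X_i',Y_i')_{i\le n}$.

**Kernel step.** Put $\tau_n=n^{-1/(2+\kappa)}$ and

$$\widehat r(x)=1\wedge\inf\big\{r>0:\ r^{2+\kappa}\,\#\{i:X_i\in B(x,r)\}\ge1\big\}\ \ge\tau_n .$$

Let $\widehat g_0(x)$ be the mean of the $Z_i(\widehat r(x))$ over $X_i\in B(x,\widehat r(x))$, or $0$ if there are none. We write $\widehat F_0$ for $\widehat g_0$ in the case $\kappa=0$.

**Local linear step.** Take a path $p:\mathbb R\to\mathcal F$, a number $\eta\in\{2^{-1},2^{-2},\dots\}$ and an integer $N\ge1$. Put $w=\eta\widehat r(x)$. For each sign, let $I_\pm$ be the set of $i\le n$ such that

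$$\|X_i-p(\pm lw)\|\le4w\quad\text{for some }l\in\{1,\dots,N\}.$$

The locating function is $\beta_i^\pm=\pm lw$, with the least such $l$. Let $\bar\beta^\pm$ and $\bar Z^\pm$ be the means of $\beta_i^\pm$ and $Z_i(w)$ over $I_\pm$, and set

$$\widetilde g(x)=\frac{\bar\beta^+\bar Z^--\bar\beta^-\bar Z^+}{\bar\beta^+-\bar\beta^-}.\tag{2}$$

If $I_+$ or $I_-$ is empty, set $\widetilde g=\widehat g_0$. Formula (2) is the intercept of the two-group line of Wald (1940), fitted in a thin tube. It is a convex combination of $\bar Z^+$ and $\bar Z^-$.

**Selection step.** Use the straight paths $p(s)=x+sv$, with $v$ in a fixed dense sequence of $\mathcal F$. Enumerate the quadruples $(v,\eta,N,K)$, $K$ a positive integer, by $j=1,2,\dots$ in such a way that $K\le j$. Let $\chi_j$ be $(\widetilde g-\widehat g_0)/\widehat r$ truncated to $[-K,K]$, and let $\chi_0=0$.

Let $\mathcal P_J$ be the partition of $\mathcal F$ generated by the first $J$ sets of a countable base, and put $J(x)=\lfloor\log_8(\widehat r(x)/\tau_n)\rfloor$. A *block of level $J$* is the intersection of $\{x:J(x)=J\}$ with an atom of $\mathcal P_J$. On such a block $\Omega$, let $\hat\jmath$ be the least $j\in\{0,\dots,J\}$ minimizing

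$$\sum_{i:\,X_i'\in\Omega}\big(\xi_i'-\chi_j(X_i')\big)^2,\qquad \xi_i'=\frac{Z_i'(\tau_n)-\widehat g_0(X_i')}{\widehat r(X_i')}.$$

With $\widehat g=\widehat g_0+\widehat r\,\chi_{\hat\jmath}$, our estimator is

$$\widehat\theta^*=\widehat g\quad(\kappa=0),\qquad\qquad\widehat\theta^*=\frac{\widehat g}{1-\widehat F_0}\quad(\kappa=1/2).\tag{3}$$

A ratio with zero denominator is read as $0$. The *kernel estimator* is (3) with $\widehat g_0$ in place of $\widehat g$.

### 2.2. Notation and assumptions

**(H1)** The design has no atoms, and $\limsup_{r\to0}\phi_x(2r)/\phi_x(r)<\infty$ for $\mu$-almost every $x$.

**(H2)** For some $L<\infty$, all $x,x'\in S$ and all $t,t'\in[0,2y]$,

$$h^x(t)\le L,\qquad|h^x(t)-h^{x'}(t)|\le L\|x-x'\|,\qquad|\partial_th^x(t)-\partial_th^x(t')|\le L|t-t'|.$$

An estimator is a sequence $\widehat\theta=(\widehat\theta_n)$ of Borel functions of the sample and of $x$. For $X\sim\mu$ independent of the sample and a Borel set $A$, its truncated relative quadratic error is

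$$\mathcal R_n(\widehat\theta,A)=\mathbb E\left[\mathbf 1_A(X)\min\left\{1,\frac{(\widehat\theta_n(X)-\theta(X))^2}{r_n(X)^2}\right\}\right].$$

**Definition.** An estimator *improves on the kernel rate at $(\mu,A)$* if $\mathcal R_n(\widehat\theta,A)\to0$ for every $h$ satisfying (H2). The pair $(\mu,A)$ is *improvable* if some estimator, which may depend on $\mu$ and $A$, does so. An estimator is *design-adaptive* if it improves on the kernel rate at every improvable pair whose design satisfies (H1).

The space $\mathcal F$ has the RNP if every Lipschitz map $\mathbb R\to\mathcal F$ is differentiable almost everywhere. If it fails the RNP, it contains a bounded *$\delta$-bush* for some $\delta>0$. This gives a nonempty countable bounded set $\mathcal B$, each point $e$ of which is a finite convex combination of points of $\mathcal B$ at distance at least $\delta$ from $e$. See Benyamini and Lindenstrauss (2000, Chapter 5).

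A *fragment* is a map $\gamma:E\to\mathcal F$, with $E\subset[0,1]$ compact, such that

$$c(\gamma)|s-t|\le\|\gamma(s)-\gamma(t)\|\le|s-t|$$

for some $c(\gamma)>0$. We extend it to a 1-Lipschitz map on $\mathbb R$, affinely across the gaps of $E$ and by constants outside. A compact set is *purely unrectifiable* if it contains no $\gamma(E)$ with Lebesgue measure $|E|>0$. Equivalently, every Lipschitz image of a subset of $\mathbb R$ in it has zero length (Kirchheim (1994); Aliaga et al. (2022, Corollary 1.12)).

**Comments on the assumptions.** Assumption (H1) holds when, for almost every $x$, $\phi_x(r)\asymp r^{d(x)}$ as $r\to0$ with $d(x)>0$. It requires no density and no manifold structure, but it excludes infinite-dimensional Gaussian laws. Assumption (H2) involves no locating function. It bounds the second time derivative, as the term $h_H^2$ requires, without making it continuous. For $F^x(y)$ our lower bounds use exponential lifetimes, so regularity in time plays no part there.

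## 3. Results

### 3.1. Main results

All statements hold for both targets.

**Theorem 1.** *Under (H1) and (H2), a design-adaptive estimator exists on a separable Banach space if and only if that space has the Radon–Nikodym property.*

**Comparison remark.** The kernel estimator attains the rate $r_n$ in every space without knowledge of $\mu$ (Lemma 1). The obstruction concerns only the step beyond this rate, which is the purpose of local linear modelling. Theorem 3(iii) shows that the gain lost by not knowing the design can be a power of $r_n$.

**Proof of Theorem 1.** Sufficiency is Theorem 2. Necessity follows from parts (i) and (ii) of Theorem 3. ∎

**Theorem 2.** *Suppose that $\mathcal F$ has the RNP and that (H1) and (H2) hold. Then $\widehat\theta^*_n(X)-\theta(X)=O_{\mathbb P}(r_n(X))$. Moreover $\mathcal R_n(\widehat\theta^*,A)\to0$ for every Borel set $A$ whose compact purely unrectifiable subsets are $\mu$-null, and in particular whenever $(\mu,A)$ is improvable.*

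We set

$$\xi=(g-\widehat g_0)/\widehat r,\qquad\ell_j=(\chi_j-\xi)^2(X),\qquad\ell_*=\big((\widehat g-g)/\widehat r\big)^2(X).$$

The proof rests on six lemmas, valid under (H1) and (H2) in any separable Banach space.

**Lemma 1.** *For $x\in S$ we have $\mathbb E\,\xi(x)^4\le C(L,y)$, $\mathbb P\big(r_n(x)/2\le\widehat r(x)\le2r_n(x)\big)\to1$ and $r_n(x)/\tau_n\to\infty$.*

**Lemma 2.** *If $(\mu,A)$ is improvable, every compact purely unrectifiable subset of $A$ is $\mu$-null.*

**Lemma 3.** *Suppose that $\mu(A)>0$ and that every compact purely unrectifiable subset of $A$ is null. There are a random fragment $\Gamma$ in $S$ and a random point $T$ of its domain such that $\Gamma(T)\sim\mu(\cdot\mid A)$ and the law of $T$ given $\Gamma$ is absolutely continuous.*

**Lemma 4.** *Let $R:\mathbb R\to(0,\infty)$ be 1-Lipschitz, let $\rho(t)=2^{\lceil\log_2R(t)\rceil}$, and let $M>q\ge1$ be integers. Call $t$ poor if, for one of the two signs, fewer than $q$ indices $i\in\{1,\dots,M\}$ satisfy $R(t\pm i\rho(t))\le\rho(t)$. Then*

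$$\big|\{t\in[0,1]:\ t\text{ is poor},\ M\rho(t)\le1\}\big|\le\frac{4q\lceil\log_2(M+1)\rceil}{M-q}.$$

**Lemma 5.** *Let $(\Gamma,T)$ have the properties in Lemma 3 and be independent of the sample, and put $X=\Gamma(T)$. For every $\varepsilon>0$ there are $\eta$ and $N$ with the following property. If the path $p$ is a measurable function of $(\Gamma,T)$ and*

$$\limsup_{s\to0}\frac{\|p(s)-\Gamma(T+s)\|}{|s|}\le\frac1{2N}\quad\text{a.s.},\tag{4}$$

*then $\limsup_n\mathbb P\big(|\widetilde g(X)-g(X)|>\varepsilon\widehat r(X)\big)\le\varepsilon$.*

**Lemma 6.** *The sequence $\mathbb E\ell_*$ is bounded. For every $j$ and every Borel $u:\mathcal F\to[0,1]$,*

$$\mathbb E[u(X)(1\wedge\ell_*)]\le\mathbb E[u(X)\ell_j]+o(1).$$

**Theorem 3.** *Suppose that $\mathcal F$ fails the RNP, and let $(m_n)$ be any sequence of nonnegative integers. There are constants $c,C>0$ depending only on $\mathcal F$ and $y$, and a function $\phi$ with $2\phi(r)\le\phi(2r)\le4\phi(r)$, with the following property. For every estimator $\widehat\theta$, even one that also uses $m_n$ independent unlabelled copies of $X$, there is a pair $(\mu,h)$ satisfying (H1) and (H2) such that:*

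*(i) $\limsup_n\mathcal R_n(\widehat\theta,\mathcal F)\ge c$;*

*(ii) $(\mu,\mathcal F)$ is improvable, and $c\phi(r)\le\phi_x(r)\le C\phi(r)$ for $x\in S$ and $r\le1$;*

*(iii) $S$ is compact, its connected components are bi-Lipschitz arcs, and $x\mapsto h^x$ is constant on each of them. The kernel estimator whose semi-metric is the Hausdorff distance between these arcs has error $O_{\mathbb P}(r_n(X)^{9/7})$.*

The design is a bundle of thin strands arranged around a cylinder. Twisting the bundle changes which points lie on the same strand, but it preserves the uniform law on the cylinder, so a sample of covariates does not reveal it. Each strand is itself such a bundle. The failure of the RNP lets us twist at infinitely many scales while keeping bounded speed.

An equivalent norm changes $r_n$ and $\mathcal R_n$ by bounded factors and preserves (H1) and (H2). For Theorem 3 we may therefore assume that $\mathcal F=\mathbb R\oplus\mathcal F_0$ with the maximum norm. The hyperplane $\mathcal F_0$ fails the RNP. Fix a $\delta$-bush $\mathcal B\subset B(0,1/2)$ in it, let $V$ be its linear span, and define convex subsets of the unit ball by

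$$\mathcal D_k=\operatorname{conv}\mathcal B+\{v\in V:\|v\|\le1/2-2^{-k}\},\qquad k\ge1 .$$

Put $\delta_0=\delta/1120$. A *frame of order $k$* is a pair of continuous piecewise affine maps $P(t)\in V$ and $\Lambda(t)\in\mathcal L(\mathbb R^2,V)$, $t\in[0,1]$, such that

$$P'\in\mathcal D_k,\qquad\delta_0|z|\le\|\Lambda(t)z\|\le|z|.$$

It comes with finitely many disjoint *free* intervals of total length at least $1/4$. On each of them $P'$ and $\Lambda$ are constant and $P'+\Lambda([-1,1]^2)\subset\mathcal D_k$.

**Lemma 7.** *Let $W_0\subset V$ be a finite-dimensional subspace. Let $\mathcal Q$ be a bounded family of Lipschitz maps $[0,1]\to W_0$ whose derivatives lie almost everywhere in one polytope $\Pi\subset\mathcal D_k$. There is a finite-dimensional $W$, with $W_0\subset W\subset V$, having the following property. For every $\varepsilon>0$ there is a finite list of frames of order $k$ with values in $W$ such that each $Q\in\mathcal Q$ satisfies $\|Q-P\|_\infty\le\varepsilon$ for some $(P,\Lambda)$ in the list.*

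### 3.2. Examples

(a) Reflexive spaces and separable dual spaces have the RNP. Design adaptation is therefore possible for the $L^p$ distances, $1<p<\infty$, and for the usual quadratic semi-metrics based on derivatives or projections. It is impossible in $C[0,1]$, $c_0$ and $L^1[0,1]$, although it is possible in $\ell^1$.

(b) Merouan et al. (2018) simulate $X(t)=\cos(Wt)$ with $W$ standard normal. In $L^2[0,\pi]$ this design has a density along a smooth curve, so Theorem 2 applies with $A=\mathcal F$. No locating function has to be supplied.

(c) The same holds in $L^2$ for $X=Ue_1+Ze_2$, where $e_1,e_2$ are orthonormal, $U$ is uniform and $Z$ independently follows the Cantor law. This design has non-integer dimension.

(d) For step curves $X=\mathbf 1_{[0,U]}$ in $L^2[0,1]$ the distance is $|U-U'|^{1/2}$, so the support is purely unrectifiable. By Lemma 2 there is no improvement to be found, and (3) retains the kernel rate.

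## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

Since $1-F^x(t)=\exp(-\int_0^th^x)$, (H2) makes $g$ Lipschitz on $S$, and we extend it to a Lipschitz function on $\mathcal F$. It also gives, for $x\in S$,

$$|\mathbb E[Z(r)\mid X=x]-g(x)|\le Cr,\qquad\mathbb E[Z(r)^m\mid X=x]\le Cr^{-(m-1)\kappa}\quad(m=2,4).\tag{5}$$

For the lower bounds, fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put $\psi_\rho(t)=\psi((t-y)/\sqrt\rho)$ if $\kappa=1/2$, and $\psi_\rho\equiv1$ if $\kappa=0$. We use hazards

$$h=1+\sum_ku_k\psi_{\rho_k},\qquad|u_k|\le\rho_k,\quad\rho_1\le1/4,\quad\rho_{k+1}\le\rho_k/8 .\tag{6}$$

They lie in $[1/2,3/2]$. Their derivatives are uniformly Lipschitz, because the functions $u_k\psi_{\rho_k}''$ are bounded by $\|\psi''\|_\infty$ and have disjoint supports. The target is a bi-Lipschitz function of $\sum_ku_k$. The Kullback–Leibler divergence between two such lifetimes satisfies

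$$\mathrm{KL}(h,\tilde h)=\int_0^\infty e^{-\int_0^th}\Big(h\log\frac h{\tilde h}-h+\tilde h\Big)dt\le2\int_0^\infty e^{-t/2}(h-\tilde h)^2dt .\tag{7}$$

In particular, changing only $u_k$ costs at most $C\rho_k^{2+\kappa}$.

We also use the *two-point bound* (Tsybakov (2009, Chapter 2)). Suppose that a fair sign chooses between two laws with divergence at most $C$, and that the two targets differ by at least $2s$. Then every estimator errs by at least $s$ with probability at least $e^{-C}/4$.

**Proof of Theorem 2.** Lemmas 1 and 6 give $\widehat g(X)-g(X)=O_{\mathbb P}(r_n(X))$.

Let $A$ be as in the statement, with $\mu(A)>0$. On the event $X\in A$, write $X=\Gamma(T)$ as in Lemma 3, independently of the sample. Fix $K$ and $\varepsilon$, and take $\eta,N$ from Lemma 5. By the RNP, $\Gamma'(T)$ exists almost surely. Let $v$ be the first term of the dense sequence with $\|v-\Gamma'(T)\|\le1/(2N)$. Then $p(s)=X+sv$ satisfies (4). Let $j^*$ be the index of $(v,\eta,N,K)$.

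If $|\xi(X)|\le K$, then $\ell_{j^*}\le\min\{4K^2,((\widetilde g-g)/\widehat r)^2(X)\}$. Otherwise $\ell_{j^*}\le4\xi(X)^2$. Lemmas 1 and 5 give

$$\limsup_n\mathbb E[\mathbf 1_A(X)\ell_{j^*}]\le\varepsilon^2+4K^2\varepsilon+C/K^2 .\tag{8}$$

The functions $u_j(x)=\mathbf 1_A(x)\mathbb P(j^*=j\mid X=x)$ do not depend on $n$ and have sum $\mathbf 1_A$. By independence, $\sum_j\mathbb E[u_j(X)\ell_j]=\mathbb E[\mathbf 1_A(X)\ell_{j^*}]$. Summing Lemma 6 over $j\le j_0$, we get

$$\mathbb E[\mathbf 1_A(X)(1\wedge\ell_*)]\le\mathbb E[\mathbf 1_A(X)\ell_{j^*}]+\mathbb P(X\in A,\ j^*>j_0)+o(1).$$

Let successively $n\to\infty$, $j_0\to\infty$, $\varepsilon\to0$ and $K\to\infty$. With (8) and Lemma 1, this gives $\mathbf 1_A(X)(\widehat g-g)(X)=o_{\mathbb P}(r_n(X))$, which settles the case $\kappa=0$.

For the hazard, we use the decomposition employed by Merouan et al. (2018):

$$\widehat\theta^*(x)-h^x(y)=\frac{\widehat g(x)-g(x)+h^x(y)\big(\widehat F_0(x)-F^x(y)\big)}{1-\widehat F_0(x)},\qquad1-F^x(y)\ge e^{-Ly}.$$

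By (H1), for almost every $x$ and each $a>0$,

$$n(ar_n(x))^2\phi_x(ar_n(x))\ge c(a,x)\,r_n(x)^{-1/2}\to\infty .$$

So the rate (1) for $\kappa=0$ is negligible against the rate for $\kappa=1/2$. By Lemma 1, $\widehat F_0(X)-F^X(y)=o_{\mathbb P}(r_n(X))$, and both conclusions pass from $\widehat g$ to $\widehat\theta^*$. The last assertion follows from Lemma 2. ∎

**Proof of Lemma 1.** Condition on the covariates. If $\widehat r=1$, then $\xi$ is bounded. Otherwise $\widehat g_0$ averages $m\ge\widehat r^{-2-\kappa}$ independent terms. By (5), its bias is at most $C\widehat r$ and its fourth central moment is at most $C(\widehat r^{-2\kappa}m^{-2}+\widehat r^{-3\kappa}m^{-3})\le C\widehat r^4$.

Put $\nu=r_n^{-2-\kappa}\to\infty$. The number of sample points in $B(x,r_n)$ is binomial with mean at least $\nu$, and $\widehat r>2r_n$ forces it below $\nu/4$. The number in $B(x,r_n/2)$ has mean at most $\nu$, and for large $n$ the event $\widehat r<r_n/2$ forces it to be at least $4\nu$. Chebyshev's inequality handles both events. Finally, $(r_n/\tau_n)^{2+\kappa}\ge1/\phi_x(r_n)\to\infty$, since $\mu$ has no atoms. ∎

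**Proof of Lemma 2.** For $D\ge1$ put

$$S_D=\{x\in S:\ \phi_x(2r)\le D\phi_x(r)\text{ for }0<r\le1/D\}.$$

If the conclusion fails, there is a compact purely unrectifiable $\mathcal K\subset A\cap S_D$ with $\mu(\mathcal K)>0$, for some $D$.

*Flattening.* Let $u:\mathcal F\to[0,1]$ be 1-Lipschitz and let $0<\varepsilon<1$. We claim that there are $\varrho>0$ and a 1-Lipschitz $\tilde u$ with $(u-\varepsilon)_+\le\tilde u\le u$ which is $\varepsilon$-Lipschitz on every ball $B(z,\varrho)$, $z\in\mathcal K$. The idea is due to Bate (2020), and we adapt the argument of Aliaga et al. (2022).

Call a segment cheap if it lies in one such ball. It then costs $\varepsilon$ times its length, while any other segment costs its length. Let $\tilde u(x)$ be the infimum of $u(x_0)$ plus the cost of a polygon from $x_0$ to $x$, over all $x_0$ and all polygons. Only the bound $\tilde u\ge u-\varepsilon$ needs proof.

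If it fails for every $\varrho=1/j$, there are polygons $p_j:[0,1]\to\mathcal F$ of constant speed and of cost less than $u(p_j(1))-u(p_j(0))-\varepsilon$. They are $1/\varepsilon$-Lipschitz. Let $E_j$ be the compact set of times spent on cheap segments. The other segments are mapped by $u$ onto a set of measure at most the cost, so $|u(p_j(E_j))|\ge\varepsilon$.

As $p_j(E_j)$ lies within $1/j$ of $\mathcal K$, a subsequence of the graphs of $p_j|_{E_j}$ converges in Hausdorff distance to the graph of a Lipschitz map $\gamma:E\to\mathcal K$. The compact set $u(\gamma(E))$ is Lebesgue null, and each of its neighbourhoods eventually contains $u(p_j(E_j))$. This contradiction proves the claim.

*The hazard.* We choose sample sizes $n_k$ inductively. Write $R_k=\max_{\mathcal K}r_{n_k}$, which is small for large $n_k$ by Dini's theorem, and require $R_1\le1/(8D)$.

At stage $k$, choose finitely many disjoint balls $B(z_i,s_i)$, with $z_i\in\mathcal K$ and $s_i=r_{n_k}(z_i)/2$, whose triples cover $\mathcal K$. Flatten the tents $(s_i-\|x-z_i\|)_+$ into functions $u_i$. With independent fair signs $\sigma_{ki}$, put

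$$H_k^x(t)=\sum_i\sigma_{ki}u_i(x)\psi_{s_i}(t).$$

Take the flattening parameter so small that $u_i\ge s_i/2$ on $B(z_i,s_i/4)$ and that, for some $\varrho_k\le\min_is_i$, $H_k$ is $2^{-k}$-Lipschitz in $x$ on the balls $B(z,\varrho_k)$, $z\in\mathcal K$. Then require $R_{k+1}\le\varrho_k/8$.

For each $x$, $h^x=1+\sum_kH_k^x$ has the form (6). To check that it is Lipschitz, let $d=\|x-x'\|>0$. The stages with $R_k\le d$ contribute at most $3d$ to $|h^x-h^{x'}|$. Among the other stages, let $l$ be the last, if any, for which $H_l^x$ or $H_l^{x'}$ is nonzero. It contributes at most $2d$. Both points lie in a ball $B(z,2R_l)$ with $z\in\mathcal K$, so the earlier stages contribute at most $d$. Hence (H2) holds.

*The risk.* By (7), flipping $\sigma_{ki}$ changes the law of $n_k$ observations by a divergence of at most $Cn_k\phi_{z_i}(s_i)s_i^{2+\kappa}\le C$. On $B(z_i,s_i/4)$ it moves the target by at least $cs_i$, while $r_{n_k}\le3s_i$ there. These small balls have total mass at least $D^{-4}\mu(\mathcal K)$. Their mass outside $\mathcal K$ tends to $0$, since they lie within $R_k$ of $\mathcal K$.

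By the two-point bound, any estimator has $\mathbb E_\sigma\mathcal R_{n_k}(\widehat\theta,A)\ge c$ for large $k$. By the reverse Fatou lemma, $\limsup_k\mathcal R_{n_k}(\widehat\theta,A)\ge c$ for some choice of signs. So $(\mu,A)$ is not improvable. ∎

**Proof of Lemma 3.** This is the existence of an Alberti representation, and the argument is standard (Bate (2015); Alberti and Marchese (2016)). It uses Rainwater's lemma (Rudin (1980, Section 9.4)): on a compact space, a finite measure singular to every member of a weak\* compact convex set of positive measures is carried by a Borel set that is null for all of them.

Take increasing compact sets $\mathcal K_j\subset S$ whose union has full mass. Let $\mathcal N_j$ consist of the measures on $[0,1]\times\mathcal K_j$ that have first marginal at most Lebesgue measure and are carried by the graph of a fragment with $c(\gamma)\ge1/j$. Both conditions pass to weak\* limits, so $\mathcal N_j$ is compact. The second marginals of mixtures of members of $\mathcal N_j$ form a compact convex set $\mathcal M_j$.

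Choose $A_1\subset A$ of maximal mass such that $\mu|_{A_1}$ is absolutely continuous with respect to a countable convex combination of members of $\bigcup_j\mathcal M_j$. Then $\mu|_{A\setminus A_1}$ is singular to all these members. By Rainwater's lemma it is carried by a set $U\subset A$ that is null for all of them. Every compact subset of $U\cap\mathcal K_j$ is therefore purely unrectifiable, hence $\mu$-null. Thus $\mu(A\setminus A_1)=0$.

It follows that $\mu(\cdot\mid A)$ has a density $\varphi$ with respect to the second marginal of a mixture $\int\lambda\,\nu(d\lambda)$ over $\bigcup_j\mathcal N_j$. Draw $(\lambda,T,X)$ from $\varphi(x)\lambda(dt,dx)\nu(d\lambda)$, and let $\Gamma$ be the fragment whose graph is the support of $\lambda$. ∎

**Proof of Lemma 4.** Consider the sign $+$. Let $E_j$ be the set of $t\in[0,1]$ that are poor for this sign and satisfy $\rho(t)=2^j\le1/M$. Put

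$$O_j=\{s\in[0,2]:\ 2^j<R(s)\le(M+1)2^j\}.$$

For $t\in E_j$, more than $M-q$ of the points $t+i2^j$, $1\le i\le M$, lie in $O_j$. For any $s$, at most $q$ of the points $s-i2^j$ lie in $E_j$, since otherwise the leftmost would not be poor. Hence

$$(M-q)|E_j|\le\sum_{i=1}^M|(E_j+i2^j)\cap O_j|\le q|O_j| .$$

Each $s$ lies in at most $\lceil\log_2(M+1)\rceil$ of the sets $O_j$. Sum over $j$, and treat the other sign symmetrically. ∎

**Proof of Lemma 5.** Choose $D$ and $c_0>0$ so that the event $\{X\in S_D,\ c(\Gamma)\ge c_0\}$ has probability at least $1-\varepsilon/4$. Let $\eta=2^{-k}<c_0$ and an integer $q$ be given. They are fixed at the end, independently of $M$.

Apply Lemma 4 to $R=r_n\circ\Gamma$, and write $\rho=\rho(T)$. Then $r_n(X)\le\rho<2r_n(X)$, so $\rho\to0$. The law of $(\Gamma,T)$ does not depend on $n$ and is absolutely continuous with respect to $\mathrm{Law}(\Gamma)\otimes\mathrm{Leb}$. We can therefore choose $M$ with $\limsup_n\mathbb P(T\text{ is poor})\le\varepsilon/4$. Put $N=4M/\eta$.

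Condition on $(\Gamma,T)$ in the first event. Almost surely, $g\circ\Gamma$ is differentiable at $T$, and $T$ is a density point of the set $E'$ of times in the domain of $\Gamma$ that are mapped into $S_D$. Consider large $n$ for which $T$ is not poor.

*Variance.* There are $q$ indices $i\le M$ with $R(T+i\rho)\le\rho$. For each, choose $t_i=T+i\rho+o(\rho)$ in $E'$ and put $z_i=\Gamma(t_i)$, so that $r_n(z_i)\le2\rho$. The centres $z_i$ are at least $c_0\rho/2$ apart, so the balls $B(z_i,\eta\rho/4)$ are disjoint. Each has mass at least

$$D^{-k-3}\phi_{z_i}(2\rho)\ge D^{-k-3}n^{-1}(2\rho)^{-2-\kappa}.$$

With probability tending to one, their union contains at least $\frac12qD^{-k-3}(2\rho)^{-2-\kappa}$ sample points, and $\rho/4\le\widehat r\le2\rho$.

On this event $w\ge\eta\rho/4$, so $l=\lceil i\rho/w\rceil\le N$. By (4), $\|p(s)-\Gamma(T+s)\|\le w$ for $0<|s|\le Nw$. Therefore $\|z_i-p(lw)\|\le3w$, and all these sample points belong to $I_+$. The same argument applies to $I_-$. By (5) and convexity, the variance of (2) given the covariates is at most

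$$\frac{Cw^{-\kappa}}{\min(\#I_+,\#I_-)}\le\frac{CD^{k+3}}{\eta q}\,\widehat r^{\,2}.$$

*Bias.* For $i\in I_\pm$ we have $\|X_i-\Gamma(T+\beta_i^\pm)\|\le5w$ and $|\beta_i^\pm|\le Nw$. For large $n$, the conditional mean of $Z_i(w)$ is thus within $Cw$ of

$$g(X)+(g\circ\Gamma)'(T)\beta_i^\pm,$$

with $C=C(L,y)$. Formula (2) cancels the linear term, so the bias is at most $C\eta\widehat r$.

Fix $\eta$ with $C\eta\le\varepsilon/2$. Then fix $q$ so large that Chebyshev's inequality bounds the probability of a deviation above $\varepsilon\widehat r/2$ by $\varepsilon/4$. Integrating over $(\Gamma,T)$ with the reverse Fatou lemma completes the proof. ∎

**Proof of Lemma 6.** For a block $\Omega$ of level $J$ and $j\le J$, put

$$e_{\Omega,j}=\frac1n\sum_i\mathbf 1_\Omega(X_i')\big(\chi_j(X_i')^2-2\chi_j(X_i')\xi_i'\big)-\int_\Omega(\chi_j^2-2\chi_j\xi)\,d\mu .$$

Condition on the training sample and on $X_i'=x\in\Omega$. By (5), the mean of $\xi_i'$ is within $C\tau_n/\widehat r(x)$ of $\xi(x)$, and its variance is at most $Cn(\tau_n/\widehat r(x))^2$. On $\Omega$ we have $|\chi_j|\le J$ and $n^{-1/2}\le\tau_n/\widehat r\le8^{-J}$. Hence

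$$\mathbb E[e_{\Omega,j}^2\mid\text{training sample}]\le CJ^4\,64^{-J}\int_\Omega(1+\xi^2)\,d\mu .$$

There are at most $2^J$ blocks of level $J$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathcal E_n:=\mathbb E\sum_\Omega\max_j|e_{\Omega,j}|\le C\sum_{J\ge1}J^34^{-J}\,\mathbb P(J(X)=J)^{1/4}.$$

This tends to $0$, because $J(X)\to\infty$ in probability by Lemma 1.

On a block of level at least $j$, the definition of $\hat\jmath$ gives

$$\int_\Omega(\chi_{\hat\jmath}-\xi)^2d\mu\le\int_\Omega(\chi_j-\xi)^2d\mu+2\max_i|e_{\Omega,i}| .$$

Taking $j=0$ bounds $\mathbb E\ell_*$. If $u$ is constant on the atoms of $\mathcal P_{J_0}$, with $J_0\ge j$, we obtain

$$\mathbb E[u(X)(1\wedge\ell_*)]\le\mathbb E[u(X)\ell_j]+2\mathcal E_n+\mathbb P(J(X)<J_0).$$

A general $u$ is the $L^2(\mu)$ limit of its conditional expectations on the $\mathcal P_{J_0}$. Since $\sup_n\mathbb E\ell_j^2<\infty$, the conclusion extends to it. ∎

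**Proof of Theorem 3.** Ostrovskii (2014) used bushes to build families of geodesics, and we borrow that idea. Here the family must also carry a doubling law whose samples conceal the geodesics. We construct a random pair $(\mu,h)$ that does not depend on the estimator.

*Step 1: a masking noise.* Let $(v_j)$ be an algebraic basis of $V$ made of unit vectors. Put $G=\sum_j2^{-j}U_jv_j$, with $U_j$ independent and uniform on $[-1,1]$. Then $\|G\|\le1$. For a finite sum $v=\sum_jc_jv_j$, the total variation distance between the laws of $G$ and $G+v$ satisfies

$$d_{TV}(G,G+v)\le\sum_j2^{j-1}|c_j| .$$

It therefore tends to $0$ as $v\to0$ within any finite-dimensional subspace of $V$. As a function of $v\in\mathcal F_0$, this distance is subadditive and lower semicontinuous, hence subadditive over convergent series.

*Step 2: parameters.* Write $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$. Start with $\varepsilon_0=1/4$, $\omega_0=1$ and a list $\mathcal L_1$ containing one frame of order 1, which exists by Lemma 7. Suppose that $\mathcal L_k$ is a finite list of frames of order $k$ with values in a finite-dimensional space $W_k$. Make the following choices in order.

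(a) Choose $\rho_k\le\varepsilon_{k-1}$ with $1/\rho_k$ an integer, and cut $[0,1]$ into *cells* of length $\rho_k$. A cell is free for a frame if it lies in a free interval. Take $\rho_k$ so small that, for each frame in $\mathcal L_k$, the free cells have total length at least $1/8$ and $\|\rho_k\Lambda'z\|\le2^{-k-1}$ for $z\in[-1,1]^2$.

(b) Put

$$n_k=\lceil\rho_k^{-3-\kappa}/\omega_{k-1}\rceil,\qquad\bar n_k=n_k+m_{n_k}+1,\qquad N_k=2^k\bar n_k^2,\qquad\omega_k=\omega_{k-1}/N_k .$$

(c) Define random angles $\alpha_{k,l}=2\pi(l-U_{k,l})/N_k$, $1\le l\le N_k$, with $U_{k,l}$ independent and uniform on $[0,1]$. Choose $0<s_k\le1/N_k$ so that the points $\mathbf e(\alpha_{k,l})$ are $s_k$-separated with probability at least $1-2^{-k}$. When they are not, reset all $U_{k,l}$ to $0$, which makes them so. Put $\zeta_k=\delta_0\rho_ks_k/100$, and let the *translations* $G_{k,l}$ be independent copies of $\zeta_kG$.

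(d) Consider all curves

$$Q(t)=P(t)+\rho_k\Lambda(t)\,\mathbf e(\alpha+\Theta(t)),\qquad(P,\Lambda)\in\mathcal L_k,\quad\alpha\in\mathbb R.\tag{9}$$

The *twist* $\Theta(t)$ equals $\sigma_I\operatorname{dist}(t,\partial I)/\rho_k$ on each free cell $I$, with $\sigma_I=\pm1$, and vanishes elsewhere. On free cells $Q'\in P'+\Lambda([-1,1]^2)$, and elsewhere $Q'\in P'+\rho_k\Lambda'([-1,1]^2)$. These finitely many parallelograms lie in $\mathcal D_{k+1}$, and so does their convex hull. Lemma 7 supplies a space $W_{k+1}\supset W_k$.

(e) By Step 1, choose $0<\varepsilon_k\le\min(\zeta_k,2^{-k}/n_k)$ so that

$$\bar n_j\,d_{TV}(\zeta_jG,\zeta_jG+v)\le2^{-k}\qquad\text{for }j\le k,\ v\in W_{k+1},\ \|v\|\le2\varepsilon_k .\tag{10}$$

Let $\mathcal L_{k+1}$ be the list that Lemma 7 gives for the accuracy $\varepsilon_k$.

All parameters and lists are deterministic, and $\rho_{k+1}\le\varepsilon_k\le\zeta_k\le\rho_k/(100N_k)$.

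*Step 3: the model.* Let $\mathcal A=\prod_k\{1,\dots,N_k\}$ carry the uniform product law. Attach the frame of $\mathcal L_1$ to the empty word. Suppose that a word $b$ of length $k-1$ carries $(P_b,\Lambda_b)\in\mathcal L_k$. Draw a fair sign $\sigma_{b,I}$ for each cell, which defines a twist $\Theta_b$. Let $Q_{bl}$ be the curve (9) with this frame, this twist and $\alpha=\alpha_{k,l}$. Attach to the word $bl$ the first frame of $\mathcal L_{k+1}$ with $\|P-Q_{bl}\|_\infty\le\varepsilon_k$.

The signs, the translations and the arrays of angles are drawn independently. For $a\in\mathcal A$, the difference $R_j^a=Q_{a_1\dots a_{j+1}}-Q_{a_1\dots a_j}$ takes values in $W_{j+1}$ and has norm at most $2\varepsilon_j$. Define

$$\gamma_a=Q_{a_1\dots a_k}+\sum_{j\ge k}R_j^a+\sum_{j\ge1}G_{j,a_j},\qquad x(t,a)=(t,\gamma_a(t)).\tag{11}$$

This does not depend on $k$. Each $\gamma_a$ is 1-Lipschitz, so $x(\cdot,a)$ is an isometry. Let $\mu$ be the law of $x(t,a)$ for independent uniform $t$ and $a$, and put

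$$h^{x(t,a)}=1+\sum_k\rho_k\cos(\alpha_{k,a_k})\,\psi_{\rho_k}.\tag{12}$$

*Step 4: proof of (ii) and (iii), for every realization.* If $a$ and $a'$ first differ at position $k$, put

$$\Delta(a,a')=\rho_k\,|\mathbf e(\alpha_{k,a_k})-\mathbf e(\alpha_{k,a'_k})|\in[\rho_ks_k,\,2\rho_k],$$

and put $\Delta(a,a)=0$. The two stage-$k$ curves share a frame and a twist, so their distance at each $t$ lies between $\delta_0\Delta$ and $\Delta$. The translations of stages $j<k$ cancel. The remaining terms of (11) contribute at most $2\sum_{j\ge k}(\zeta_j+2\varepsilon_j)\le7\zeta_k\le\delta_0\Delta/2$. Hence

$$\|x(t,a)-x(t',a')\|\asymp\max\{|t-t'|,\Delta(a,a')\},\tag{13}$$

with constants depending only on $\delta$. So $S$ is homeomorphic to $[0,1]\times\mathcal A$, and its components are the arcs $x([0,1],a)$. The hazard (12) is well defined and has the form (6). Between two arcs it changes by at most $\Delta+2\sum_{j>k}\rho_j\le2\Delta$, so (H2) holds.

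Let $2\rho_{k+1}\le r<2\rho_k$. Then $\Delta(a,a')\le r$ exactly when $a'$ agrees with $a$ before position $k$ and $|\mathbf e(\alpha_{k,a_k})-\mathbf e(\alpha_{k,a_k'})|\le r/\rho_k$. Each of $N_k$ equal arcs of the circle receives one angle. The mass of this set of $a'$ is therefore of order

$$\omega(r):=\omega_k\max\{1,\ N_kr/(2\rho_k)\}.$$

Set $\omega(r)=1$ for $r\ge2\rho_1$. The function $\omega$ is continuous and nondecreasing, and $\omega(r)/r$ is nonincreasing. By (13), $\phi_x(r)\asymp\phi(r):=r\omega(r)$ for $r\le1$. This gives (H1) and the bounds in (ii). Since $\omega(2\rho_k)=\omega_{k-1}$, it also gives

$$r_{n_k}(x)\le C\rho_k,\qquad x\in S.\tag{14}$$

A statistician who knows $\mu$ knows the arcs. In the selection step, replace the straight paths at $x(t,a)$ by the single path $p(s)=x(t+s,a)$, stopped at the ends of the arc. Condition (4) then holds with $\Gamma=x(\cdot,a)$ and $T=t$. The proof of Theorem 2 used the RNP only to obtain (4), so it shows that $(\mu,\mathcal F)$ is improvable.

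The Hausdorff distance between arcs is of order $\Delta$. For this semi-metric $h$ is Lipschitz, and balls of radius $s$ have mass of order $\omega(s)$. Take $s=C_1r_n^{(4+\kappa)/(3+\kappa)}$, which is at most $r_n$ for large $n$. Then

$$ns^{2+\kappa}\omega(s)\ge ns^{3+\kappa}\omega(r_n)/r_n=C_1^{3+\kappa}\,nr_n^{3+\kappa}\omega(r_n)\ge c\,C_1^{3+\kappa}.$$

For large $C_1$, the rate (1) of this semi-metric is thus at most $s=O(r_n^{9/7})$. The proof of Lemma 1 uses no linear structure. Applying it to $\widehat g_0$ and to $\widehat F_0$, whose rate is no larger, gives (iii).

*Step 5: a simpler experiment.* Take $n=n_k$ and average over the random construction. Write the $\bar n_k$ covariates as $X_i=x(t_i,a^i)$, where $i=0$ is the evaluation point and $1\le i\le n$ are labelled. Let $b_i$ be the first $k-1$ letters of $a^i$, and let $\alpha_i=\alpha_{k,a_k^i}$. Let $\mathcal G$ collect the angles, signs and translations of the stages before $k$, and let $\sigma$ collect the signs of stage $k$. We make three changes to the law of

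$$\big(\mathcal G,\ \sigma,\ (b_i,t_i,\alpha_i,X_i)_i,\ (Y_i)_{1\le i\le n}\big),$$

each of which costs $o(1)$ in total variation.

First, generate the $Y_i$ from (12) truncated after stage $k$. By (7), the divergence is at most $Cn_k\rho_{k+1}^2\to0$.

Second, delete $\sum_{j\ge k}R_j^{a^i}(t_i)$ from each $X_i$. With probability at least $1-2^{-k}$, the letters $a_k^i$ are distinct. On this event, condition on the $(t_i,a^i)$, on the responses, and on the whole construction except the translations of stage $k$. The deleted terms are then fixed, while the $G_{k,a_k^i}$ are independent copies of $\zeta_kG$. By (10) and Step 1, the deletion costs at most $\sum_{j\ge k}2^{-j}$.

Third, draw a fresh variable $U$ and a fresh stage-$k$ translation for each observation. The two schemes can be coupled to agree unless two letters $a_k^i$ coincide or the reset in (c) occurs. This has probability at most $2^{1-k}$. The $\alpha_i$ are now independent and uniform on the circle.

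In the resulting experiment, put $\alpha_i'=\alpha_i+\Theta_{b_i}(t_i)$ modulo $2\pi$. Let $G_i^*$ be the sum of the translations of stages $j\ge k$ for observation $i$. Then

$$X_i=\Big(t_i,\ P_{b_i}(t_i)+\rho_k\Lambda_{b_i}(t_i)\mathbf e(\alpha_i')+\sum_{j<k}G_{j,a_j^i}+G_i^*\Big).$$

By rotation invariance, $\mathcal Z=(\mathcal G,(b_i,t_i,\alpha_i',G_i^*)_i)$ is independent of $\sigma$, and it determines all the covariates. The signs act only through the last term of the truncated hazard,

$$\rho_k\cos\big(\alpha_i'-\Theta_{b_i}(t_i)\big)\psi_{\rho_k}.$$

*Step 6: proof of (i).* With probability at least $\frac18\cdot\frac12\cdot\frac23$, the time $t_0$ lies in the middle half of a free cell $I$ of $b_0$ and $|\sin\alpha_0'|\ge1/2$. On this event, condition on $\mathcal G$, on $(b_0,t_0,\alpha_0')$ and on all stage-$k$ signs except $\sigma_{b_0,I}$.

Put $\vartheta=\operatorname{dist}(t_0,\partial I)/\rho_k\in[1/4,1/2]$. Since

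$$|\cos(\alpha_0'-\vartheta)-\cos(\alpha_0'+\vartheta)|=2|\sin\alpha_0'|\sin\vartheta\ge1/5,$$

the two possible truncated targets differ by at least $c\rho_k$.

The remaining sign affects $Y_i$ only if $b_i=b_0$ and $t_i\in I$, which has probability $\omega_{k-1}\rho_k$. By (7), the divergence between the two laws of $(\mathcal Z,(Y_i))$ is at most

$$Cn_k\omega_{k-1}\rho_k^{3+\kappa}\le C .$$

By the two-point bound, the estimator misses the truncated target by $c\rho_k$ with probability at least $c$.

That target is a function of $(\mathcal G,b_0,\alpha_0)$, so Step 5 transfers the bound to the original experiment. It differs from $\theta(X_0)$ by $O(\rho_{k+1})=o(\rho_k)$. By (14), the mean of $\mathcal R_{n_k}(\widehat\theta,\mathcal F)$ over the construction is therefore at least $c$ for large $k$. As $\mathcal R_n\le1$, the reverse Fatou lemma yields a realization satisfying (i). ∎

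**Proof of Lemma 7.** Let $e\in\operatorname{conv}\mathcal B$. The bush defines a martingale $(M_j)_{j\ge0}$ in $\mathcal B$ with mean $e$, each term taking finitely many values, such that $\delta\le\|M_{j+1}-M_j\|\le1$. Bounded martingales converge in finite dimension, so $V$ is infinite-dimensional.

Let $(M_j')$ be an independent copy. Put $d=M_1-M_0$ and $d'=M'_{j+1}-M'_j$. For each value of $d$, choose a functional $\lambda_d$ of norm one with $\lambda_d(d)=\|d\|$. The increments of a bounded real martingale tend to $0$. So for some $j$ the *good* event $|\lambda_d(d')|\le\delta/2$ has probability at least $1/2$. Put

$$f=\tfrac14(M_0+M_1+M_j'+M_{j+1}'),\qquad\Lambda z=\tfrac14(z_1d+z_2d').$$

Then $\mathbb Ef=e$, $f+\Lambda([-1,1]^2)\subset\operatorname{conv}\mathcal B$ and $\|\Lambda z\|\le|z|$. On the good event, $\nu=\|z_1d+z_2d'\|$ satisfies

$$\nu\ge|z_1|\|d\|-|z_2|\delta/2,\qquad\nu\ge|z_2|\delta-|z_1|\|d\| .$$

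Hence $\delta|z_2|\le4\nu$ and $\delta|z_1|\le3\nu$, so $\|\Lambda z\|\ge\delta|z|/20$.

Each vertex of $\Pi$ is a translate of such a point $e$, as in the definition of $\mathcal D_k$. Decompose every vertex in this way. We obtain finitely many $f_i\in\mathcal D_k$ such that each point of $\Pi$ is a convex combination of them with weight at least $1/2$ on good indices. Each good index has a map $\Lambda_i$ with

$$\delta|z|/20\le\|\Lambda_iz\|\le|z|,\qquad f_i+\Lambda_i([-1,1]^2)\subset\mathcal D_k .$$

Let $W'$ be spanned by $W_0$, the $f_i$ and the ranges of the $\Lambda_i$. By Riesz's lemma there are unit vectors $u_1,u_2\in V$ at distance at least $1/2$ from $W'$ and from $W'+\mathbb Ru_1$, respectively. The map $\Lambda_*z=(z_1u_1+z_2u_2)/2$ satisfies $\|\Lambda_*z\|\le|z|$ and $\operatorname{dist}(\Lambda_*z,W')\ge|z|/14$. Thus, for $0\le s\le1$,

$$\|(1-s)\Lambda_iz+s\Lambda_*z\|\ge\max\{s/14,\ (1-s)\delta/20-s\}\,|z|\ge\delta_0|z| .$$

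Set $W=W'+\mathbb Ru_1+\mathbb Ru_2$.

Given $Q\in\mathcal Q$, cut $[0,1]$ into $m$ equal intervals. On each, the slope of the chord of $Q$ lies in $\Pi$. Write it as a convex combination of the $f_i$, and follow each slope $f_i$ for the corresponding share of the interval. This gives a polygon $P$ with $\|P-Q\|_\infty\le2/m$.

The free intervals are the middle halves of the good pieces, and there we put $\Lambda(t)=\Lambda_i$. Put $\Lambda(t)=\Lambda_*$ on the other pieces and at all endpoints of pieces, and interpolate affinely in between. This is a frame of order $k$ with values in $W$. By the Arzelà–Ascoli theorem $\mathcal Q$ has a finite $\varepsilon/2$-net. Treating each member of the net with $m\ge4/\varepsilon$ gives the required list. ∎

## 5. Conclusion and Perspectives

For Lipschitz models and atomless, pointwise doubling designs, the choice of norm decides whether an improvement on the kernel rate can be learned from the data. With the RNP, the relevant curves have tangents, and a local linear fit with one data-selected locating function improves on the kernel rate wherever any method can. Without it, no estimator has this property.

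Three questions remain. Theorem 2 gives no speed of convergence, and it would be interesting to know whether uniform convexity of the norm bounds the number of dyadic sample sizes at which a prescribed gain fails. We have not characterized the general metric spaces that allow design adaptation. Finally, non-doubling designs, including infinite-dimensional Gaussian laws, lie outside our arguments.
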